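# Scaled Relative Graphs of Operator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Yosida approximation of an operator is its series connection with a multiple of the identity. We extend the cocoercivity and averagedness theorem of Hannah, Ryu, and Yin from this connection to every finite network. If the edge operators have scaled relative graphs (SRGs) in disks with diameters $[a_e,b_e]\subseteq[0,\infty]$, the possible SRGs of the network fill exactly one disk, determined by the effective conductances of $a$ and $b$. If each edge region lies in $\{\operatorname{Re}z>0\}\cup\{0,\infty\}$, and both the region and its inverse have the chord property, substituting complex numbers for the operators gives the exact SRG. Finally, among linear interconnections whose scalar transfer function is well defined and depends on every input, those that preserve disks symmetric about the real axis are precisely those that are reciprocal up to nonzero weights.

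## 1 Introduction

This paper computes the scaled relative graph (SRG) of a network of nonlinear operators. Our starting point is the main theorem of Hannah, Ryu, and Yin [6]. If $C$ is $\sigma$-strongly monotone, its Yosida approximation
$$
{}^\gamma C=(C^{-1}+\gamma I)^{-1}
$$
is $\gamma$-cocoercive and, for $\gamma\ge1$, is $\frac12\big(1-\frac{\sigma}{1+\sigma\gamma}\big)$-averaged. (Theorem 1 of [6] prints the first constant as $1/\gamma$, while its Proposition 19 has $\gamma$. The condition $\gamma\ge 1$ is omitted there but is necessary.)

The operator ${}^\gamma C$ describes two edges in series, carrying $C$ and $\gamma^{-1}I$. Now take any finite graph with two terminals, with potentials and currents in a real Hilbert space. On edge $e$, let an operator $A_e$ relate the potential difference to the current. Kirchhoff's laws define an operator $N(A_1,\dots,A_m)$ between the terminals. For numbers $t=(t_1,\dots,t_m)$, the value $N(t)$ is the usual effective conductance.

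Write $\mathcal G(A)$ for the SRG of $A$. Given regions $G_1,\dots,G_m$, we want the set
$$
\mathcal G_N(G_1,\dots,G_m)=\bigcup\big\{\mathcal G(N(A_1,\dots,A_m)) : \mathcal G(A_e)\subseteq G_e\text{ for all }e\big\},
$$
where the Hilbert space is arbitrary. Let $D[a,b]$ be the closed disk with diameter $[a,b]$, with $D[a,\infty]=\{\operatorname{Re}z\ge a\}\cup\{\infty\}$ and $D[a,a]=\{a\}$.

**Theorem 1** *For every network and all $0\le a_e\le b_e\le\infty$,*
$$
\mathcal G_N\big(D[a_1,b_1],\dots,D[a_m,b_m]\big)=D[N(a),N(b)].
$$
*In particular, suppose $\mathcal G(A_e)\subseteq D[a_e,b_e]$ and $0<N(b)<\infty$. Then $N(A_1,\dots,A_m)$ is $N(a)$-strongly monotone and $1/N(b)$-cocoercive. If $N(b)\le1$, it is $\frac12(1-N(a))$-averaged. These constants are optimal, and if $N(b)>1$ the operator need not be nonexpansive.*

The theorem of [6] is the case of two edges in series with intervals $[\sigma,\infty]$ and $[1/\gamma,1/\gamma]$.

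Many assumptions do not correspond to a disk. For example, an operator that is both strongly monotone and cocoercive has its SRG in a lens. Our second result covers such regions. Following [15], a region has the *chord property* if it contains the segment $[z,\bar z]$ for each of its finite points $z$.

**Theorem 2** *Let $G_1,\dots,G_m$ be nonempty subsets of $\{\operatorname{Re}z>0\}\cup\{0,\infty\}$. Suppose that each $G_e$ and each $G_e^{-1}=\{1/z:z\in G_e\}$ has the chord property. Then, for every network,*
$$
\mathcal G_N(G_1,\dots,G_m)=\{N(z_1,\dots,z_m):z_e\in G_e\}.
$$

Thus, however large the network is, every point of this set is attained by scaled rotations of a plane. The hypothesis holds for the regions of strong monotonicity and cocoercivity, for sectors $|\arg z|\le\theta<\pi/2$, and for all their unions and nonempty intersections. Section 7 shows that dropping it on a single edge can make complex substitution give a false averagedness constant.

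Our third result explains which operations preserve disks, with no monotonicity assumption. We replace Kirchhoff's laws by an arbitrary linear *interconnection* $\Lambda$. It is *reciprocal* if it satisfies the reciprocity law of circuit theory with nonzero weights. It is *regular* if its scalar transfer function is well defined and depends on every input. Section 3 gives the definitions. For an arc $J$ of $\mathbb R\cup\{\infty\}$, let $D(J)$ be the generalized disk, symmetric about the real axis, that meets the axis in $J$.

**Theorem 3** *Let $\Lambda$ be an interconnection.*

1. *If $\Lambda$ is reciprocal, then for all arcs $J_1,\dots,J_m$ the set $J=\{\Lambda(t):t_e\in J_e\}$ is an arc, and*
$$
\mathcal G_\Lambda\big(D(J_1),\dots,D(J_m)\big)=D(J).
$$
2. *If $\Lambda$ is regular and $\mathcal G_\Lambda(D(J_1),\dots,D(J_m))$ is a disk for all arcs $J_1,\dots,J_m$, then $\Lambda$ is reciprocal.*

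The closest earlier work is the SRG calculus of Ryu, Hannah, and Yin [15]. It gives exact rules for scaling, translation, and inversion, and hence the exact SRG of a Yosida approximation. It also gives an exact rule for the sum of two classes, one of which has the chord property. Chaffey and Padoan [3] iterate these rules to bound SRGs of series-parallel circuits. For such circuits, the inclusion in Theorem 1 is essentially a consequence of that calculus. Exact moduli of averagedness for resolvents are studied in [10,16]. Exact results for compositions and Davis–Yin splitting appear in [7,9], and outer bounds for general feedback structures appear in [8].

Monotone networks go back to Duffin [4] and Minty [12], and Calvert [2] showed that strongly monotone Lipschitz resistors are closed under forming networks. The first two constants in Theorem 1 can also be obtained from the classical Dirichlet and Thomson principles. When $N(a)<N(b)=1$, however, those two constants imply only $\frac12$-averagedness.

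In contrast, our results are equalities for arbitrary networks, including the Wheatstone bridge, which has no series-parallel decomposition. To our knowledge, these equalities and the characterization in Theorem 3 are new. Two ideas in the proofs have precedents in robust control. One is the exactness of multipliers for operator-valued uncertainty [11]. The other is that the structured singular value lies between the spectral radius and the norm [13], so that all three agree for a symmetric matrix. Part 1 of Theorem 3 is a relative of this fact.

## 2 Operators and Disks

We collect the notation and the facts from [6,15] that we use. Throughout, $\mathbb H$ is a real Hilbert space, and an operator is identified with its graph in $\mathbb H^2$. As in [15], we assume neither full domain nor maximality, and properties of an operator are understood on its domain.

*Slopes.* Let $v=(x,u)\in\mathbb H^2$ be nonzero, and embed the span of $x,u$ isometrically in $\mathbb C$. The *slope* of $v$ is $u/x\in\overline{\mathbb C}=\mathbb C\cup\{\infty\}$, defined up to conjugation. It is a continuous function of the $2\times2$ Gram matrix of $v$. The SRG $\mathcal G(A)$ is the set of slopes of differences of distinct points of $A$.

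A *region* is a nonempty subset of $\overline{\mathbb C}$ closed under conjugation. We say $v$ *obeys* a region $G$ if $v=0$ or its slope lies in $G$.

*Disks.* A real quadratic form $q(x,u)=\alpha x^2+\beta xu+\delta u^2$ extends to $\mathbb H^2$ as $\alpha\|x\|^2+\beta\langle x,u\rangle+\delta\|u\|^2$. Put
$$
D(q)=\{z\in\mathbb C:\alpha+\beta\operatorname{Re}z+\delta|z|^2\ge0\},
$$
with $\infty$ added when $\delta\ge0$. Then $v$ obeys $D(q)$ if and only if $q(v)\ge0$.

An *arc* is a nonempty closed connected subset of the circle $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$. It is *proper* if it is neither a point nor the whole circle. Each arc $J$ equals $D(q)\cap\overline{\mathbb R}$ for some $q$, and the *disk* $D(J)=D(q)$ depends only on $J$. Proper arcs correspond to indefinite forms. An invertible real linear change of $(x,u)$ acts on slopes, arcs, and disks by a Möbius map.

For real $a<b$, the disk $D[a,b]$ is defined by
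$$
q_{a,b}(x,u)=\frac{\langle u-ax,\;bx-u\rangle}{b-a}.
$$
On $\mathbb R^2$, write $\omega((x,u),(x',u'))=xu'-ux'$. Differentiation gives
$$
dq_{a,b}(v)=\omega(v,\cdot)\ \text{ at }v=(x,ax),\qquad dq_{a,b}(v)=-\omega(v,\cdot)\ \text{ at }v=(x,bx). \tag{1}
$$

*Operator properties.* An operator is $\mu$-strongly monotone, $\beta$-cocoercive, $L$-Lipschitz, or $\theta$-averaged if and only if its SRG lies in $D[\mu,\infty]$, $D[0,1/\beta]$, $D[-L,L]$, or $D[1-2\theta,1]$, respectively [6, Propositions 1–4].

*Scalars.* We identify $t\in\overline{\mathbb R}$ with the line of slope $t$ in $\mathbb R^2$, which is an operator on $\mathbb R$. Likewise, $z\in\overline{\mathbb C}$ acts on $\mathbb C\cong\mathbb R^2$ by multiplication and has SRG $\{z,\bar z\}$. In both cases $\infty$ is the relation $x=0$.

For distinct $t,t'\in\overline{\mathbb R}$, the SRG of the diagonal operator $t\oplus t'$ is the generalized circle through $t,t'$ that is orthogonal to the real axis. This is [6, Example 4] after a Möbius map.

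## 3 Networks and Interconnections

### 3.1 Construction and interpretation

We number the ports $0,1,\dots,m$. Port $0$ is the output. Sums over $e$ run from $1$ to $m$ unless stated otherwise.

**Definition 1** An *interconnection* is an $(m+1)$-dimensional subspace $\Lambda\subseteq(\mathbb R^2)^{m+1}$. A *state* is an element $v=(v_0,\dots,v_m)$ of $\Lambda\otimes\mathbb H$. That is, it is a list of pairs $v_e=(x_e,u_e)\in\mathbb H^2$ satisfying the linear equations of $\Lambda$. A state is *real* if $\mathbb H=\mathbb R$. We define
$$
\Lambda(A_1,\dots,A_m)=\{v_0: v\text{ is a state and }v_e\in A_e\text{ for }e\ge1\},
$$
and define $\mathcal G_\Lambda$ as in the introduction.

The vectors in a state span a space of dimension at most $m+1$. Their coordinates in an orthonormal basis are real states, and $q(v_e)$ is the sum of the values of $q$ on these coordinates. Conversely, an orthogonal direct sum of states is a state, and the Gram matrices at each port add.

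**Definition 2** An interconnection is *reciprocal* if there are nonzero real numbers $c_0,\dots,c_m$ such that
$$
\Omega(v,w):=\sum_{e=0}^m c_e\,\omega(v_e,w_e)=0\qquad\text{for all }v,w\in\Lambda.
$$
It is *regular* if, for all $t$ in some nonempty open subset of $\mathbb R^m$, the equations $x_0=1$ and $u_e=t_ex_e$ for $e\ge1$ determine a unique real state, and $F(t)=u_0$ has all its partial derivatives nonzero.

The alternating form $\Omega$ is nondegenerate on $(\mathbb R^2)^{m+1}$. A subspace on which it vanishes has at most half the ambient dimension. If it has exactly half, it equals its own $\Omega$-orthogonal complement.

**Definition 3** A *network* is given by a subspace $V\subseteq\mathbb R^{m+1}$. It is the interconnection $N$ with equations
$$
(x_0,\dots,x_m)\in V,\qquad(-u_0,u_1,\dots,u_m)\in V^\perp .
$$

This is the subspace formulation of Bott and Duffin [1]. For a graph, $V$ consists of the potential differences across the terminals and across the edges. Any two states of a network satisfy Tellegen's identity
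$$
\langle x_0,u_0'\rangle=\sum_e\langle x_e,u_e'\rangle. \tag{2}
$$
Hence networks are reciprocal, with $\omega(v_0,w_0)=\sum_e\omega(v_e,w_e)$.

Given regions $G_1,\dots,G_m$, call a state *admissible* if $v_e$ obeys $G_e$ for every $e\ge1$.

**Lemma 1 (State Lemma)** *The set $\mathcal G_\Lambda(G_1,\dots,G_m)$ consists of the slopes of $v_0$ over all admissible states with $v_0\ne0$.*

*Proof* The difference of two states that satisfy the relations $A_e$ is admissible. Conversely, given an admissible state, take the operators with graphs $A_e=\{0,v_e\}$. □

An interconnection *splits* if it is a product over a partition of the ports into two nonempty sets. Otherwise it is *connected*. By the dimension bound above, the factors of a reciprocal interconnection are reciprocal interconnections. The factors of a network are networks.

The zero state is always admissible. So, when computing $\mathcal G_\Lambda$ or evaluating $\Lambda$ on scalars, we may pass to the connected factor containing port $0$.

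### 3.2 Examples

*Example 1 (series connection)* For $V=\{x_0=x_1+x_2\}$, we have $u_0=u_1=u_2$ and $N(A_1,A_2)=(A_1^{-1}+A_2^{-1})^{-1}$. In particular, $N(C,\gamma^{-1}I)={}^\gamma C$.

*Example 2 (Wheatstone bridge)* With inner potentials $\phi,\psi$, the equations are
$$
(x_1,\dots,x_5)=(x_0-\phi,\ \phi,\ x_0-\psi,\ \psi,\ \phi-\psi),
$$
$$
u_0=u_1+u_3,\qquad u_1=u_2+u_5,\qquad u_4=u_3+u_5.
$$

*Example 3 (Schur complement)* For any real symmetric matrix $S$, definite or not, the equations $(u_0,-u_1,\dots,-u_m)^{\mathsf T}=Sx$ define a reciprocal interconnection.

*Example 4 (composition)* The equations $x_1=x_0$, $x_2=u_1$, $u_0=u_2$ give $A_2A_1$. This interconnection is regular. It is not reciprocal, because $x_0\wedge u_2$, $x_0\wedge u_1$, and $u_1\wedge u_2$ are linearly independent. This agrees with the noncircular SRGs found in [7].

## 4 Reciprocity, Scalars, and Multipliers

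This section contains the tools used in the three proofs.

### 4.1 Scalar inputs

**Lemma 2 (Elimination Lemma)** *Let $\Lambda$ be reciprocal. Restricting $v_m$ to a line and then deleting port $m$ gives a reciprocal interconnection with weights $c_0,\dots,c_{m-1}$.*

*Proof* Let $\ell$ be the given line, placed at port $m$ with zeros elsewhere. The restriction is the condition of $\Omega$-orthogonality to $\ell$.

If $\ell\subseteq\Lambda$, the restriction is vacuous and deletion has kernel $\ell$. Otherwise the restriction lowers the dimension by one and deletion is injective. In both cases the result has dimension $m$. The last term of $\Omega$ vanishes on restricted states, so reciprocity is preserved. □

By taking coordinates, elimination also applies to states in $\mathbb H$. Eliminating all the inputs shows that $\Lambda(t)$ is a single point of $\overline{\mathbb R}$ for every $t\in\overline{\mathbb R}^m$.

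**Lemma 3** *If $\Lambda$ is reciprocal and $J_1,\dots,J_m$ are arcs, then $\Lambda(J_1,\dots,J_m)=\{\Lambda(t):t_e\in J_e\}$ is an arc.*

*Proof* Fix all variables except $t_e$ and eliminate their ports. For a basis $v,w$ of the remaining interconnection, $c_0\omega(v_0,w_0)=-c_e\omega(v_e,w_e)$.

If both sides vanish, the interconnection is a product of two lines, and $\Lambda(t)$ is constant in $t_e$. Otherwise it is the graph of a linear map $v_e\mapsto v_0$ with determinant $-c_e/c_0$. Then $t_e\mapsto\Lambda(t)$ is a Möbius map whose orientation does not depend on the other variables.

Changing one variable at a time shows that the range is connected. If the range omits a point, move that point to $\infty$. Then $\Lambda(t)$ is real-valued and monotone along each $J_e$ in a fixed direction. It is constant in $t_e$ if $J_e$ is the whole circle. Its minimum and maximum are therefore attained at corners, so the range is closed. □

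**Lemma 4** *Let $N$ be a network.*

1. *For $t\in[0,\infty]^m$, with the conventions $\infty\cdot0=0$ and $\min\emptyset=\infty$,*
$$
N(t)=\min\Big\{\sum_e t_ex_e^2:\ x\in V,\ x_0=1\Big\}. \tag{3}
$$
2. *If each $z_e$ lies in $\{\operatorname{Re}z>0\}\cup\{0,\infty\}$, then $N(z)$ is a scalar in $\overline{\mathbb C}$.*
3. *If $N$ is connected and $m\ge1$, then $N$ is finite and continuous on $\{\operatorname{Re}z>0\}^m$, and positive on $(0,\infty)^m$.*

*Proof* Eliminating an edge with value $0$ drops that coordinate from $V$. Eliminating an edge with value $\infty$ first restricts $V$ to $x_e=0$ and then drops the coordinate. Both operations produce networks, so we may assume there are no such edges. If $x_0$ vanishes on $V$, then $N\equiv\infty$, and parts 1 and 2 hold. For those two parts, assume it does not.

1. A minimizer $x$ exists. If the minimum is $n$, optimality gives $\sum_e t_ex_ey_e=ny_0$ for all $y\in V$. Thus $u_e=t_ex_e$ and $u_0=n$ define a state.

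2. Consider a complex state with $u_e=z_ex_e$ and $x_0=0$. By (2), $\sum_e\operatorname{Re}z_e\,|x_e|^2=0$. Hence $v_e=0$ for $e\ge1$, and then $u_0=0$. So the square linear system with $x_0=1$ has a unique solution, which depends continuously on $z$.

3. If $x_0$ vanishes on $V$, or if $(1,0,\dots,0)\in V$, then port $0$ splits off. Connectedness excludes both cases. The claims now follow from the proof of part 2 and from (3). □

### 4.2 From vector states to real states

**Lemma 5 (Support Lemma)** *Let $\Lambda$ be connected and reciprocal, and let $U_0,\dots,U_m\subseteq\overline{\mathbb R}$ be nonempty and open. Suppose some nonzero real state obeys $U_e$ at every port $e$. Then some such state is nonzero at every port.*

*Proof* Choose such a state $v$ with maximal support $K$. Suppose the complement $K'$ is nonempty. Let $\Lambda_K$ be the space of real states supported in $K$. Since $\Omega$ vanishes on it, $\dim\Lambda_K\le|K|$.

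If equality held, $\Lambda_K$ would be its own $\Omega$-orthogonal complement in $(\mathbb R^2)^K$. The truncation to $K$ of every real state would then lie in $\Lambda_K$, and $\Lambda$ would split. Hence $\dim\Lambda_K<|K|$. The projection of $\Lambda$ to $(\mathbb R^2)^{K'}$ therefore has dimension greater than $|K'|$.

For each $e\in K'$, choose a line with slope in $U_e$. The product of these lines has codimension $|K'|$, so it contains the nonzero projection of some $w\in\Lambda$. For small $\varepsilon>0$, the state $v+\varepsilon w$ obeys every $U_e$ and has larger support. This is a contradiction. □

The hypothesis is automatic when $U_0=\overline{\mathbb R}$. Indeed, restricting each input port to a line imposes only $m$ equations on a space of dimension $m+1$.

The next lemma is in the spirit of the sign-reversal criterion of Fiedler and Pták [5].

**Lemma 6 (Sign Lemma)** *Let $\Lambda$ be connected and reciprocal, and let $q_0,\dots,q_m$ be indefinite forms. Suppose some state satisfies $q_0(v_0)>0$ and $q_e(v_e)\ge0$ for $e\ge1$. Then some real state satisfies $q_e(v_e)>0$ for every $e\ge0$.*

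*Proof* At each port, use the two linear factors of $q_e$ as coordinates. By swapping and rescaling them, we arrange that $c_e=1$ and that $q_e$ is a positive multiple of $x_eu_e$. Reciprocity now reads $x\cdot u'=x'\cdot u$ in $\mathbb R^{m+1}$.

Let $W$ be the projection of $\Lambda$ to the $x$ coordinates. Then $S(x,x')=x\cdot u'$ is a well-defined symmetric bilinear form on $W$. Moreover,
$$
\Lambda=\{(x,u):x\in W,\ \ y\cdot u=S(y,x)\text{ for all }y\in W\},
$$
since the left side is contained in the right and both have dimension $m+1$.

Some real coordinate of the given state has $x\cdot u>0$. So $S$ has an eigenvector $x\in W$ with eigenvalue $\lambda>0$, and $(x,\lambda x)\in\Lambda$. At each port this state is zero or has slope in $(0,\infty)$. Apply Lemma 5 with $U_e=(0,\infty)$. □

### 4.3 Multipliers

We use a standard form of the S-procedure; compare [11]. The convexity behind it is also related to the hyperbolic convexity of SRGs [14].

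**Lemma 7** *Let $\Lambda$ be any interconnection. For $e\ge1$, let $q_{ek}$ be finitely many forms, and suppose some state has $q_{ek}(v_e)>0$ for all $e,k$. Suppose also that $q_0(v_0)\ge0$ for every state with all $q_{ek}(v_e)\ge0$. Then there are combinations $q_e=\sum_k\lambda_{ek}q_{ek}$, with $\lambda_{ek}\ge0$, such that*
$$
q_0(v_0)\ge\sum_e q_e(v_e)\qquad\text{for every state.}
$$

*Proof* By direct sums, the vectors $(q_0(v_0),(q_{ek}(v_e))_{e,k})$ form a convex cone. This cone misses the open orthant $\{y_0<0,\ y_{ek}>0\}$. Separation gives nonnegative multipliers, not all zero, with $\lambda_0q_0\ge\sum\lambda_{ek}q_{ek}$. The strictly feasible state forces $\lambda_0>0$. □

## 5 Proving the Disk Theorems

### 5.1 Reciprocity is sufficient

*Proof of Theorem 3, part 1* By Lemma 3, $J$ is an arc.

First, every point of $D(J)$ is attained. Points of $J$ are attained by scalars. Any other point of $D(J)$ lies on a circle orthogonal to the real axis through two points $\Lambda(t),\Lambda(t')\in J$. This is clear for $J=[-1,1]$ and for $J=\overline{\mathbb R}$, and it follows for every proper arc by a Möbius map. The operators $A_e=t_e\oplus t_e'$ have SRGs in $D(J_e)$. Their output is $\Lambda(t)\oplus\Lambda(t')$, whose SRG is that circle.

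Conversely, suppose an admissible state has output slope $z\notin D(J)$. If some $J_e$ is the whole circle, replace it by a proper arc whose disk $v_e$ obeys. This can only shrink $J$. Eliminate the ports for which $J_e$ is a point, and pass to the connected factor containing port $0$. Each remaining input arc is defined by an indefinite form $q_e$.

Choose a proper arc $J'\supseteq J$ with $z\notin D(J')$, and let $-q_0$ define $D(J')$. Then $q_0(v_0)>0$. Lemma 6 gives a real state with input slopes $t_e\in J_e$ and output slope outside $J'$. That output slope is $\Lambda(t)\in J$, a contradiction. □

### 5.2 Proof of Theorem 1

By (3), $N$ is nondecreasing on $[0,\infty]^m$. Its range on $\prod_e[a_e,b_e]$ lies in $[N(a),N(b)]$ and contains both endpoints. By Lemma 3 it is the whole interval. Part 1 of Theorem 3 gives the stated equality. The constants and their optimality follow from the descriptions of operator properties in Section 2. □

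The attaining operators are scalars and diagonal operators on $\mathbb R^2$. The constants therefore remain optimal among maximal monotone operators.

*Example 5* In the bridge, let $A_1=A_3=\frac12I$, let $A_2,A_5$ be $1$-strongly monotone, and let $A_4$ be monotone. Then
$$
N(a)=N\big(\tfrac12,1,\tfrac12,0,1\big)=\tfrac5{11},\qquad N(b)=N\big(\tfrac12,\infty,\tfrac12,\infty,\infty\big)=1.
$$
The optimal averagedness constant is $3/11$.

### 5.3 Reciprocity is necessary

*Proof of Theorem 3, part 2* Replacing some $u_e$ by $-u_e$, we may assume that all $\partial_eF$ are positive on a compact box $U$ with nonempty interior. For $t\in U$, let $v(t)$ be the state in Definition 2, and write $v_e(t)=(p_e(t),t_ep_e(t))$.

*Step 1: weights that may depend on $t$.* The functionals $x_0$ and $y_e=u_e-t_ex_e$, for $e\ge1$, are coordinates on $\Lambda$. Hence
$$
u_0=F(t)x_0+\sum_e g_e(t)y_e
$$
with continuous coefficients. Evaluating at $v(t')$ and letting $t'\to t$ gives $\partial_eF=g_ep_e$. Thus $c_e(t)=g_e(t)/p_e(t)$ is positive and continuous. Since $\omega(v_e(t),\cdot)=p_e(t)y_e$, the preceding display becomes
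$$
\omega(v_0(t),w_0)=\sum_e c_e(t)\,\omega(v_e(t),w_e)\qquad\text{for all }w\in\Lambda. \tag{4}
$$
The $y_e$ are independent, so (4) determines $c(t)$ uniquely.

*Step 2: the output of small disks.* Take $a,b\in U$ with $a_e<b_e$ for all $e$, and put $q_e=q_{a_e,b_e}$. Let $(t,s)$ be either $(a,1)$ or $(b,-1)$. Then
$$
-q_e=\frac{y_e^2}{b_e-a_e}-s\,x_ey_e.
$$
Combining this with (4), we obtain on real states
$$
s\,x_0(u_0-F(t)x_0)-\sum_e c_e(t)q_e
=\sum_e c_e(t)\Big(\frac{y_e^2}{b_e-a_e}-s\,y_e\big(x_e-p_e(t)x_0\big)\Big).
$$

Each functional $x_e-p_e(t)x_0$ vanishes at $v(t)$. It is therefore a combination of $y_1,\dots,y_m$, with coefficients bounded on $U$. The weights $c_e(t)$ are bounded above and away from zero. After shrinking $U$, the right side is nonnegative for all such $a,b$.

Summing over coordinates extends these inequalities to all states. Thus the finite part of the output set lies in the strip $F(a)\le\operatorname{Re}z\le F(b)$. The output set contains $F(a)$ and $F(b)$, where $F(a)<F(b)$, and by hypothesis it is a disk. It must be $D[F(a),F(b)]$.

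*Step 3: the weights are constant.* Put $q_0=q_{F(a),F(b)}$. The state $v((a+b)/2)$ has $q_e>0$ for all $e\ge1$. By Lemma 7, some form
$$
Q=q_0-\sum_e\lambda_eq_e
$$
is nonnegative on $\Lambda$. It vanishes at $v(a)$ and $v(b)$, so its derivative vanishes at both states. By (1) and the uniqueness in (4), $c(a)=\lambda=c(b)$.

Any two interior points of $U$ have a common strict upper bound in $U$. So $c$ is constant on the interior. The states $v(t)$ with $t$ in the interior span $\Lambda$, because changing $t_e$ alone produces a nonzero change in the single coordinate $y_e$. Hence (4) gives reciprocity. □

## 6 The Complex Substitution Theorem

We first show that, for positive bounded input intervals, a state whose output lies on the boundary circle in Theorem 1 is confined to a plane. We then shrink the input regions until a given output point lies on such a circle.

### 6.1 Boundary states

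**Lemma 8** *Let $N$ be a network, and let $a_e<b_e$ be real for $e=0,\dots,m$. Suppose $v^a,v^b$ are real states with $x_0=1$ that satisfy $u_e=a_ex_e$ and $u_e=b_ex_e$, respectively, at every port. Put $q_e=q_{a_e,b_e}$. Every state can be written as*
$$
v=v^a\otimes r+v^b\otimes h+w,\qquad r,h\in\mathbb H,\quad w_0=0.
$$
*With $w_e=(\xi_e,\eta_e)$, we have*
$$
q_0(v_0)-\sum_e q_e(v_e)=\sum_e\Big(\frac{\|\eta_e-a_e\xi_e\|^2}{b_e-a_e}+a_e\|\xi_e\|^2\Big). \tag{5}
$$

*Proof* The decomposition exists because $a_0\ne b_0$. It suffices to prove (5) for real states. Let $Q(v)$ be its left side. By (1) and reciprocity, the derivative of $Q$ on the space of real states vanishes at $v^a$ and $v^b$. Hence $Q(v)=Q(w)=-\sum_e q_e(w_e)$. Finally,
$$
-q_e(w_e)=\frac{(\eta_e-a_e\xi_e)^2}{b_e-a_e}+a_e\xi_e^2-\xi_e\eta_e,
$$
and $\sum_e\xi_e\eta_e=0$ by (2). □

**Corollary 1** *Let $N$ be connected, with $m\ge1$ and $0<a_e<b_e<\infty$. Suppose a state is admissible for the disks $D[a_e,b_e]$ and its output slope lies on the boundary of $D[N(a),N(b)]$. Then its vectors span a space of dimension at most two.*

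*Proof* Formula (3) is monotone and homogeneous of degree one. Together with part 3 of Lemma 4, this gives $0<N(a)<N(b)<\infty$. Apply Lemma 8 with $a_0=N(a)$ and $b_0=N(b)$. The left side of (5) is nonpositive, so $w=0$. All the vectors lie in the span of $r$ and $h$. □

### 6.2 Intersections of disks

**Proposition 1** *Let $N$ be connected, with $m\ge1$. Let $G_e$ be the intersection of finitely many disks $D[a_{ek},b_{ek}]$, where $0<a_{ek}<\mu_e<b_{ek}<\infty$ for some $\mu_e$. Then*
$$
\mathcal G_N(G_1,\dots,G_m)\subseteq N(G_1\times\dots\times G_m).
$$

*Proof* Let $z_0$ belong to the left side. It is finite by Theorem 1. Assume first that it is not real, and let $Z$ be the Gram matrix of the pair $(1,z_0)$ in $\mathbb C$.

*Step 1: shrink the inputs.* For $0\le\tau\le1$, put
$$
a_{ek}^\tau=\mu_e+\tau(a_{ek}-\mu_e),\qquad b_{ek}^\tau=\mu_e+\tau(b_{ek}-\mu_e),
$$
$$
q_{ek}^\tau(x,u)=\langle u-a_{ek}^\tau x,\ b_{ek}^\tau x-u\rangle.
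$$
Call a state $\tau$-admissible if all $q_{ek}^\tau(v_e)\ge0$. Let $\mathcal K_\tau$ be the convex cone of Gram matrices of $v_0$ over these states. Then $Z\in\mathcal K_1$.

There is a least $\tau$ with $Z\in\mathcal K_\tau$. Indeed, we may take $\mathbb H=\mathbb R^{m+1}$. The constraints give
$$
\langle x_e,u_e\rangle\ge\kappa(\|x_e\|^2+\|u_e\|^2)
$$
for some $\kappa>0$ independent of $\tau$. For output Gram matrix $Z$, (2) gives $\sum_e\langle x_e,u_e\rangle=\operatorname{Re}z_0$. So the feasible pairs $(\tau,v)$ form a compact set.

Fix this least $\tau$, and a $\tau$-admissible state $v$ with output Gram matrix $Z$. We have $\tau>0$, since $0$-admissible states have the real output slope $N(\mu)$.

*Step 2: find a supporting form.* By Lemma 5 with $U_0=\overline{\mathbb R}$, there is a real state $v^\circ$ with all $q_{ek}^\tau(v_e^\circ)>0$. Let $Z^\circ$ be its output Gram matrix.

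Suppose $Z$ were interior to $\mathcal K_\tau$ in the space of symmetric matrices. For small $\varepsilon>0$, some $\tau$-admissible state would have output Gram matrix $Z-\varepsilon Z^\circ$. Its direct sum with $\sqrt\varepsilon\,v^\circ$ would have output Gram matrix $Z$ and satisfy every constraint strictly. This state would remain admissible for a smaller $\tau$, a contradiction.

Thus $\mathcal K_\tau$ has a supporting functional at $Z$. It is a nonzero form $q_0$ that is nonnegative on outputs of $\tau$-admissible states and satisfies $q_0(v_0)=0$.

*Step 3: reduce to one disk per edge.* Lemma 7 gives nonnegative combinations $q_e$ of the $q_{ek}^\tau$ such that $q_0\ge\sum_e q_e$ on all states.

If the multipliers at edge $e$ are not all zero, $q_e$ is positive at slope $\mu_e$. It is negative at every slope in $\overline{\mathbb R}\setminus\bigcup_k[a_{ek}^\tau,b_{ek}^\tau]$. Hence $D(q_e)=D[a_e,b_e]$ with $0<a_e<b_e<\infty$. If the multipliers are all zero, take $[a_e,b_e]=[a_{e1}^\tau,b_{e1}^\tau]$.

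The state $v$ is admissible for these disks. Every state admissible for them has $q_0\ge0$. By Theorem 1,
$$
z_0\in D[N(a),N(b)]\subseteq D(q_0).
$$
A nonzero function $\alpha+\beta\operatorname{Re}z+\delta|z|^2$ has nonzero gradient at each nonreal zero. Therefore $z_0$ is not interior to $D(q_0)$, and it lies on the boundary of $D[N(a),N(b)]$.

By Corollary 1, we may regard $v$ as a state in $\mathbb C$. After conjugating if necessary, $u_0=z_0x_0$. For $e\ge1$ we have $u_e=z_ex_e$ with $z_e\in G_e$, where $z_e$ is arbitrary if $v_e=0$. Thus $z_0=N(z_1,\dots,z_m)$.

*Step 4: real outputs.* Suppose $z_0$ is real. By positivity and homogeneity of $N$, there is a real $t\in\prod_eG_e$ with $N(t)\ne z_0$. Take the direct sum of a state for $z_0$ with $\varepsilon$ times the state for $t$. This gives admissible states whose nonreal output slopes tend to $z_0$ as $\varepsilon\to0$. The set $N(\prod_eG_e)$ is compact, so it contains $z_0$. □

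### 6.3 Proof of Theorem 2

Multiplication by $z_e\in G_e$ has its SRG in $G_e$. This proves the inclusion $\supseteq$.

For the converse, take an admissible state with output slope $z_0$. Choose $\zeta_e\in G_e$ so that $v_e$ obeys $\{\zeta_e,\bar\zeta_e\}$. Eliminate the edges with $\zeta_e\in\{0,\infty\}$, and pass to the connected factor containing port $0$. On every removed edge set $z_e=\zeta_e$. If no edge remains, the output is a fixed scalar and we are done. Otherwise, every remaining $\zeta_e$ has positive real part.

For $\operatorname{Re}\zeta>0$, define the lens
$$
L(\zeta)=\{z\in\mathbb C:\ \operatorname{Re}z\ge\operatorname{Re}\zeta,\ \ \operatorname{Re}(1/z)\ge\operatorname{Re}(1/\zeta)\}.
$$
Its circular boundary arc is the inverse of the segment $[1/\zeta,1/\bar\zeta]$. The vertical chords of this arc fill the lens. The two chord properties therefore give $L(\zeta_e)\subseteq G_e$.

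Let $\mathcal F_e$ be the family of disks $D[a,b]$, with $0<a<b<\infty$, that contain $\zeta_e$ in their interior. For each $0<a<\operatorname{Re}\zeta_e$, this family contains $D[a,b]$ when $b$ is large. Hence $\operatorname{Re}z\ge\operatorname{Re}\zeta_e$ on its intersection. Inversion gives the other inequality defining the lens, so
$$
\bigcap\mathcal F_e\subseteq L(\zeta_e)\subseteq G_e.
$$

Choose a finite nonempty subfamily of each $\mathcal F_e$, with intersection $G_e'$. Proposition 1 applies with $\mu_e=\operatorname{Re}\zeta_e$. It shows that the compact set
$$
\Big\{z\in\prod_eG_e':N(z)=z_0\Big\}
$$
is nonempty. These sets have the finite intersection property. A common point lies in $\prod_eG_e$ and satisfies $N(z)=z_0$. □

## 7 Strongly Monotone Lipschitz Operators

For $0<\mu<L$, the region $\{\operatorname{Re}z\ge\mu,\ |z|\le L\}$ has the chord property, but its inverse does not. We show that complex substitution can fail for this region, and then give a formula that covers it.

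### 7.1 One exceptional edge

The sum rule of [15] allows one summand to lack the chord property. Theorem 2 cannot exempt an edge in the same way.

**Proposition 2** *In the Wheatstone bridge, take*
$$
G_1=G_4=L(7+6i),\qquad G_2=G_3=L(2+i),\qquad G_5=\{\operatorname{Re}z\ge\tfrac13,\ |z|\le3\}.
$$
*The optimal averagedness constant of $\frac3{19}N(A_1,\dots,A_5)$ over operators with $\mathcal G(A_e)\subseteq G_e$ is $8/19$. Over complex scalars it is strictly smaller.*

*Proof* Listing port $0$ first, put
$$
a=(1;1,1,1,1,-1),\qquad b=(\tfrac{19}3;13,3,3,13,7).
$$
Each $G_e$ lies in $D[a_e,b_e]$ and meets its boundary only at the two corners of $G_e$. For example, on $G_1$ we add $|z|^2\le\frac{85}7\operatorname{Re}z$ and $13\le\frac{13}7\operatorname{Re}z$. On $G_2$ we add $|z|^2\le\frac52\operatorname{Re}z$ and $3\le\frac32\operatorname{Re}z$. On $G_5$ we use $|z|^2\le9\le7+6\operatorname{Re}z$.

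For $h,r,r'\in\mathbb H$, put
$$
P=(3;1,2,2,1,1),\qquad R=(r+r';\,r,\,r',\,r',\,r,\,r'-r).
$$
Direct substitution shows that
$$
x_e=P_eh+R_e,\qquad u_e=b_eP_eh+a_eR_e \tag{6}
$$
is a state. In particular, Lemma 8 applies with $v^a$ and $v^b$ of this form.

If $w_0=0$ and $w$ has inner potentials $\phi,\psi$, then $\sum_e a_e\|\xi_e\|^2=\|\phi+\psi\|^2$. By (5), every admissible output slope lies in $D[1,19/3]$. An admissible state with $v_0\ne0$ reaches the boundary exactly when it has the form (6) and all $q_e(v_e)$ vanish.

For (6), we have $q_e(v_e)=(b_e-a_e)P_e\langle h,R_e\rangle$. These quantities vanish exactly when $h\perp r,r'$. Admissibility then requires $\langle x_e,u_e\rangle$ to equal $\|x_e\|^2$ times the real part of the corners, namely $7$, $2$, or $1/3$. These conditions are
$$
\|r\|^2=\|h\|^2,\qquad\|r'\|^2=4\|h\|^2,\qquad\|r'-r\|^2=5\|h\|^2.
$$
For a nonzero state, they force $h,r,r'$ to be nonzero and mutually orthogonal.

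Such vectors exist in $\mathbb R^3$, and they give a nonreal boundary point of $D[1,19/3]$. They do not exist in $\mathbb C$. Hence the compact set $N(\prod_eG_e)$ lies in the interior of that disk.

After scaling by $3/19$, the optimal constant for operators is $\frac12(1-\frac3{19})=\frac8{19}$. The scaled scalar values lie in $D[\alpha,1]$ for some $\alpha>3/19$, so their constant is smaller. □

### 7.2 An exact formula using real scalars

**Corollary 2** *Let $\Lambda$ be reciprocal. Let each $G_e$ be a finite intersection of disks whose arcs have a common interior point. Then*
$$
\operatorname{cl}\,\mathcal G_\Lambda(G_1,\dots,G_m)=\bigcap D\big(\Lambda(J_1,\dots,J_m)\big),
$$
*where the intersection runs over all arcs with $G_e\subseteq D(J_e)$.*

*Proof* The inclusion $\subseteq$ follows from part 1 of Theorem 3. For the converse, we may assume that $\Lambda$ is connected.

Let $z$ lie outside the left side. The Gram matrix of a pair with slope $z$ lies outside the closure of the convex cone of admissible output Gram matrices. Separation gives a form $q_0$ that is nonnegative on admissible outputs, with $z\notin D(q_0)$.

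Choose forms defining the disks of $G_e$ that are positive at the common interior point. Lemma 5 supplies a strictly feasible state. Lemma 7 then gives forms $q_e$ with $G_e\subseteq D(q_e)$ and $q_0\ge\sum_e q_e$. Put $J_e=D(q_e)\cap\overline{\mathbb R}$. By Theorem 3,
$$
D\big(\Lambda(J_1,\dots,J_m)\big)\subseteq D(q_0).
$$
So $z$ also lies outside the right side. □
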